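# The Price of a Backtrack: Interpolation, Line-Search, and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems satisfying interpolation, stochastic gradient descent (SGD) with Armijo line-search reduces the training loss at rate $O(1/T)$ for every maximum step-size. We determine how far this guarantee extends to the test loss. With $n$ training examples, $L$-smooth losses and a maximum step-size below $2/L$, each backtrack costs about $1/n$ in worst-case test loss. The rule that resets the step-size between iterations therefore decides whether the method generalizes. Restarting each search from the maximum step-size gives constant test loss after $O(\log n)$ epochs, as soon as that step-size is large enough for a backtrack to be possible. Letting the step-size grow by a factor $\gamma$ per epoch gives test loss about $\min\{1,(1+\log\gamma)/n\}$. Above $2/L$, no choice of $\gamma$ prevents overfitting. For polylogarithmically many epochs, our upper and lower bounds match up to logarithmic factors.

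## 1 Introduction

Line-search removes much of the work of tuning SGD. Vaswani et al. [15] apply the Armijo condition to the sampled loss. For smooth convex losses with a common minimizer, they prove an $O(1/T)$ rate for any Armijo constant $c\in(1/2,1)$ and any maximum step-size $\eta_{\max}$. This result and later analyses [5, 7] bound the objective from which the algorithm samples. When a dataset is reused for several epochs, that objective is the training loss. The experiments of [15] also show good test performance, which suggests extending the theorem to the test loss.

Such an extension is known for SGD with a suitable constant step-size, whose test loss is $O(1/n)$ after $T\asymp n$ iterations [8, 11]. The proofs compare two runs on neighbouring datasets, using the fact that gradient steps of size at most $2/L$ are non-expansive [6]. They need both runs to use the same step-sizes, which a line-search does not ensure.

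How freely the step-sizes can respond to the data depends on where each search starts. The theory of [15] starts it at $\eta_{\max}$. Their experiments start from the previous step-size, enlarged by a factor $\gamma$ per epoch, in order to save function evaluations. The first rule corresponds to $\gamma=\infty$. Both have the same training guarantee, but we show that their test losses can differ by a factor of almost $n$. For $n\le T\le n\,\mathrm{polylog}(n)$ we obtain the following rates, up to logarithmic factors.

| Maximum step-size | Worst-case test loss |
|---|---|
| $\eta_{\max}L\le 2(1-c)$ | $1/n$ |
| $2(1-c)<\eta_{\max}L<2$ | $\min\{1+\log\gamma,\ e^{T/n},\ n\}/n$ |
| $\eta_{\max}L>2$ | $\min\{e^{T/n},\ n\}/n$ |

Our main contribution is the middle row. In that range, each step-size the search can return would generalize if it were held constant. In Section 3 we bound the test loss by the number of backtracks and, separately, by the number of epochs. In Section 4 we give a matching example in dimension at most $n+1$. A second example shows that the restriction $\eta_{\max}<2/L$ cannot be relaxed. Section 5 discusses the consequences for resetting the step-size.

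The closest lower bounds concern non-smooth losses [1, 9, 14]. In particular, Vansover-Hager et al. [14] show that with-replacement SGD can overfit after $O(n\log n)$ steps, and they raise the smooth case as an open direction. For smooth interpolating losses, Schliserman et al. [12] prove overfitting of sharpness-aware methods, which take gradients at perturbed points. Our examples use smooth losses and ordinary stochastic gradients.

We borrow the plan of first memorizing the dataset and then steering the iterate from [9, 14]. The penalties on unseen examples follow [4, 13], and spreading the movement over many orthogonal directions appears in [1, 12]. The new mechanism is that the Armijo test does the steering, at one bit per iteration.

## 2 Assumptions

Examples $z$ are drawn from a distribution $\mathcal D$, and each has a loss $f_z:\mathbb R^d\to[0,\infty)$. Throughout, a *problem* satisfies the following conditions.

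- Every $f_z$ is convex and $L$-smooth.
- There is a point $w^*$ with $f_z(w^*)=0$ for all $z$ (interpolation).
- The initial point satisfies $\|w_0-w^*\|\le R$.

Given independent examples $S=(z_1,\dots,z_n)$, the training and test losses are
$$\hat F(w)=\frac1n\sum_{i=1}^n f_{z_i}(w),\qquad F(w)=\mathbb E_{z\sim\mathcal D}f_z(w).$$
Every such training set satisfies the assumptions of [15, Theorem 2]. We take $T\ge n\ge2$, and logarithms are natural unless marked otherwise.

## 3 Upper Bounds on the Test Loss

### 3.1 Armijo line-search

Fix $c\in(1/2,1)$, $\beta\in(0,1)$ and $\gamma\in[1,\infty]$. At iteration $t$, the algorithm draws $i_t\in[n]$ uniformly and independently. Write $\ell_t=f_{z_{i_t}}$. The search starts from
$$\tilde\eta_0=\eta_{\max},\qquad \tilde\eta_t=\min\{\eta_{\max},\gamma^{1/n}\eta_{t-1}\}.$$
It returns $\eta_t=\beta^{b_t}\tilde\eta_t$, where $b_t\ge0$ is the least integer for which
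$$\ell_t\big(w_t-\eta_t\nabla\ell_t(w_t)\big)-\ell_t(w_t)+c\,\eta_t\|\nabla\ell_t(w_t)\|^2\le0. \tag{1}$$
We call the left side the *Armijo gap*. The update is $w_{t+1}=w_t-\eta_t\nabla\ell_t(w_t)$, and the output is $\bar w=\frac1T\sum_{t<T}w_t$. The total number of backtracks is $B=\sum_{t<T}b_t$.

This is Algorithm 1 of [15] with batch size one. The cases $\gamma=1$ and $\gamma=\infty$ are its reset options 0 and 1. Intermediate values give option 2, capped at $\eta_{\max}$.

Let $\kappa=\eta_{\max}L$. The letter $C$ denotes sufficiently large constants that depend only on $c,\beta,\kappa$. We study
$$\mathcal E(n,T,\gamma)=\sup\frac{\mathbb E F(\bar w)}{LR^2},$$
where the supremum is over problems in all dimensions. The training guarantee follows from the argument of [15].

**Lemma 1.** *Every run satisfies $\eta_t\ge\eta_{\min}:=\min\{\eta_{\max},2\beta(1-c)/L\}$, as well as*
$$\|w_t-w^*\|\le R,\qquad \sum_{t<T}\ell_t(w_t)\le CLR^2,\qquad B\le C\Big(1+\frac Tn\log\gamma\Big).$$
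*In particular, $F(\bar w)\le LR^2/2$ and $\mathbb E\hat F(\bar w)\le CLR^2/T$. If $\kappa\le2(1-c)$, then $B=0$.*

The proof is in Appendix A.

### 3.2 Generalization rates

The next two theorems are proved in Appendices B and C.

**Theorem 1 (Backtracks).** *Assume $\kappa<2$. Fix $i_0,\dots,i_{T-1}$, and let $N$ be the largest number of times any index occurs. With probability at least $1-\delta$ over $S$,*
$$F(\bar w)\le C\hat F(\bar w)+\frac{CLR^2N\log n}{n}\Big((1+B)\log T+\log\frac1\delta\Big).$$
*Consequently, for uniformly drawn indices,*
$$\mathbb EF(\bar w)\le CLR^2\,\frac{1+\mathbb EB}{n}\Big(\frac Tn+\log n\Big)\log^2T. \tag{2}$$

The proof counts the possible step-size sequences, as in description-length arguments [3]. This requires an exponential tail bound for each fixed sequence. We obtain one by extending leave-one-out stability [8, 11] to the deletion of a random fraction of the data. The deleted examples then serve as a validation set, as in the analysis of stable compression schemes [2].

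The same proof gives (2), with $B=0$, for SGD with any constant step-size in $[\eta_{\min},\eta_{\max}]$.

**Theorem 2 (Epochs).** *For every $\kappa$ and $\gamma$,*
$$\mathcal E(n,T,\gamma)\le C\min\{e^{T/n},n\}/n.$$

This bound comes from the roughly $ne^{-T/n}$ examples that the algorithm has not yet drawn.

## 4 Lower Bounds on the Test Loss

For all parameter values,
$$\mathcal E(n,T,\gamma)\ge\frac1{8n}. \tag{3}$$
To see this, take $d=1$ and $w_0=R$. Let the loss be $Lw^2/2$ with probability $1/n$ and zero otherwise. With probability at least $1/4$ the iterate never moves, and its test loss is $LR^2/(2n)$.

In the following results, $\theta$ is the fraction of the run spent steering the iterate.

### 4.1 Overfitting through backtracking

**Theorem 3 (Active line-search).** *Assume (a) $\kappa>2(1-c)$, (b) $n\ge C$ and (c) $\theta\in[n/T,1]$. Let*
$$M=\min\{1+\log\gamma,\ e^{(1-\theta)T/n},\ n\}.$$
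*For every integer $1\le k\le\theta^{10}M/C$, there is a problem in dimension at most $n+1$ with*
$$\mathbb EF(\bar w)\ge\frac{\theta^4LR^2k}{Cn},\qquad \mathbb EB\le\frac{CkT}{\theta^6n}.$$
*Moreover, $\mathcal E(n,T,\gamma)\ge\theta^{14}M/(Cn)$.*

For example, take $\gamma=\infty$, $\theta=1/2$ and $T=\lceil2n\log n\rceil$. Taking $k$ proportional to $n$ gives test loss $\Omega(LR^2)$, while the training loss is $O(LR^2/T)$. For smaller $k$, an expected $O(k\log n)$ backtracks produce test loss $\Omega(LR^2k/n)$. The dependence on $B$ in (2) is therefore tight up to logarithms.

The proof is in Appendix D. It starts from quadratic losses whose Armijo gap at $\eta_{\max}$ is exactly zero. A small perturbation then decides each test without changing any gradient that the algorithm sees. The resulting backtracks slow down a chosen set of coordinates, and this set identifies examples that are missing from $S$.

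### 4.2 Overfitting through long steps

**Theorem 4 (Long steps).** *Assume (a) $\kappa>2$, (b) $n\ge C$ and (c) $\theta\in[n/T,1]$. For every $\gamma$,*
$$\mathcal E(n,T,\gamma)\ge\frac{\theta^3}{Cn}\min\{e^{(1-\theta)T/n},n\}.$$
*The same bound holds when $\eta_t$ is the largest step-size in $(0,\eta_{\max}]$ satisfying (1).*

The example, given in Appendix E, overfits on runs with no backtracks at all. Thus Theorem 1 fails for every $\kappa>2$.

### 4.3 Matching rates

**Corollary 1.** *Fix $c,\beta$, $\kappa\ne2$ and $a\ge1$. Uniformly over $n\le T\le n\log^a n$ and $\gamma\in[1,\infty]$, the table in Section 1 gives $\mathcal E(n,T,\gamma)$ up to factors polynomial in $\log n$.*

*Proof.* The upper bounds follow from Theorem 2 and from (2), with $B$ bounded by Lemma 1. The lower bounds follow from (3) and from Theorems 3 and 4 with $\theta=n/T$. ∎

## 5 Practical Considerations

### 5.1 Resetting the step-size

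Suppose $2(1-c)<\kappa<2$ and that we train for about $2\log n$ epochs. A constant growth factor, such as the values $\gamma=1.5$ and $\gamma=2$ in [15], gives test loss $\tilde O(LR^2/n)$. Restarting from $\eta_{\max}$ gives $\Theta(LR^2)$ in the worst case. So does doubling the trial step-size at every iteration, which corresponds to $\gamma=2^n$.

Slow resetting therefore has a statistical benefit in addition to its computational one. By Theorem 4, guaranteeing this benefit requires an upper bound on $L$. Stopping after a constant number of epochs gives $O(LR^2/n)$ for every fixed $\kappa$, by Theorem 2.

### 5.2 Scope of the examples

Our results are worst-case statements for batch size one and $c>1/2$. They do not contradict the experiments of [15]. Theorem 3 uses exact arithmetic, since its Armijo tests are decided by ties or exponentially small margins. Theorem 4 needs no such perturbation, but its dimension is exponentially large.

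## 6 Conclusion

We determined, up to logarithms, when the convex guarantee for SGD with Armijo backtracking carries over to the test loss over polylogarithmically many epochs. Below $2/L$, the answer is governed by the number of backtracks, and hence by the reset rule. We leave open the boundary case $\kappa=2$, option 2 without a cap, and the exact largest-step rule when $2(1-c)<\kappa\le2$.

## A Proof of Lemma 1

We use the following standard facts [6, 10] about a convex, $L$-smooth $f\ge0$ with $f(w^*)=0$:
$$\|\nabla f(w)\|^2\le2Lf(w),\qquad \max\Big\{f(w),\frac{\|\nabla f(w)\|^2}{L}\Big\}\le\langle\nabla f(w),w-w^*\rangle. \tag{4}$$
The first inequality implies that $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. Also, $w\mapsto w-\eta\nabla f(w)$ is non-expansive for $0\le\eta\le2/L$.

By smoothness, every $\eta\le2(1-c)/L$ satisfies (1). Hence $B=0$ when $\kappa\le2(1-c)$. An iteration that backtracks ends with $\eta_t\ge2\beta(1-c)/L$, and any other iteration does not decrease the step-size. Thus $\eta_t\ge\eta_{\min}$. The bound on $B$ follows from
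$$\eta_{\min}\le\eta_{T-1}\le\eta_{\max}\gamma^{T/n}\beta^B.$$

Since $\ell_t\ge0$, condition (1) gives $\eta_t\|\nabla\ell_t(w_t)\|^2\le\ell_t(w_t)/c$. Expanding the update and using (4),
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-(2-1/c)\,\eta_t\ell_t(w_t).$$
Summing proves the bounds on the distance and on $\sum_t\ell_t(w_t)$. Smoothness gives $F(\bar w)\le LR^2/2$. The training bound follows from $\mathbb E\ell_t(w_t)=\mathbb E\hat F(w_t)$ and Jensen's inequality. ∎

## B Proof for Theorem 1

Fix the indices and a deterministic sequence $\eta_t\in(0,\eta_{\max}]$. For $J\subseteq[n]$, let $w_t^J$ be the SGD run with these step-sizes that skips every update with $i_t\in J$. Let $\bar w^J$ be its average. In Lemmas 2 and 3, $w_t$ and $\bar w$ refer to $J=\emptyset$. Set
$$V=\frac{R^2}{2-\kappa},\qquad\Gamma=24NV.$$

### B.1 Deleting a random subset

**Lemma 2.** *Fix $S$. If $J$ contains each index independently with probability $p\le1/2$, then $\mathbb E_J\|\bar w-\bar w^J\|^2\le p\Gamma$.*

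*Proof.* By (4), an update that is not skipped decreases $\|w_t^J-w^*\|^2$ by at least $(2-\kappa)\eta_t\ell_t(w_t^J)$. So for every $J$, the iterates stay within distance $R$ of $w^*$, and
$$\sum_{t:i_t\notin J}\eta_t\ell_t(w_t^J)\le V,\qquad\sum_{t:i_t\notin J}\eta_t^2\|\nabla\ell_t(w_t^J)\|^2\le4V. \tag{5}$$

Define $d_j(J)=\sum_{t:i_t=j}\eta_t\|\nabla\ell_t(w_t^J)\|$ for $j\notin J$, and $d_j(J)=0$ for $j\in J$. Non-expansiveness and Cauchy–Schwarz give, respectively,
$$\|w_t^{J\cup\{j\}}-w_t^J\|\le d_j(J),\qquad\sum_jd_j(J)^2\le4NV. \tag{6}$$

Write $g_t=\nabla\ell_t(w_t)$ and $j=i_t$. If $j\notin J$, iteration $t$ does not increase $\|w_t-w_t^J\|^2$. If $j\in J$, it changes this quantity by
$$2\eta_t\langle g_t,w_t^J-w_t\rangle+\eta_t^2\|g_t\|^2.$$
Convexity gives $\langle g_t,w_t^J-w_t\rangle\le\ell_t(w_t^J)$. Pairing each set that omits $j$ with its union with $\{j\}$, and using (6),
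$$\begin{aligned}
\mathbb E\big[\mathbf 1_{j\in J}\langle g_t,w_t^J-w_t\rangle\big]
&=\frac p{1-p}\,\mathbb E\big[\mathbf 1_{j\notin J}\langle g_t,w_t^{J\cup\{j\}}-w_t\rangle\big]\\
&\le2p\,\mathbb E\big[\mathbf 1_{j\notin J}\ell_t(w_t^J)+\|g_t\|\,d_j(J)\big].
\end{aligned}$$
We sum these non-negative bounds over $t$. By (5), (6) and Cauchy–Schwarz, for every $s\le T$,
$$\mathbb E\|w_s-w_s^J\|^2\le4p\Big(V+\mathbb E\sum_jd_j(\emptyset)d_j(J)\Big)+4pV\le24pNV.$$
Jensen's inequality gives the claim for the averages. ∎

### B.2 Using a fixed sequence of step-sizes

**Lemma 3.** *With probability at least $1-\delta$ over $S$,*
$$F(\bar w)\le768\,\hat F(\bar w)+\frac{CL\Gamma\log n}{n}\log\frac n\delta.$$

*Proof.* Let $\phi_z=\sqrt{f_z}$ and $s_0=R\sqrt{L/2}$, so that $\phi_z(\bar w)\le s_0$. Define
$$\pi(w,s)=\mathbb P_z(\phi_z(w)>s),\qquad\hat\pi(w,s)=\frac1n\,|\{j:\phi_{z_j}(w)>s\}|.$$
Fix $s\in(0,s_0]$ and $\epsilon\in(0,1]$, and let $\mathcal B$ be the event
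$$\pi(\bar w,3s)>16\hat\pi(\bar w,s)+\epsilon.$$

Draw $J$ independently of $S$, with $p=s^2/(2L\Gamma)\le1/2$. For every $S$, Lemma 2 and Markov's inequality show that each of the following fails with probability at most $1/4$:
$$\sqrt{L/2}\,\|\bar w-\bar w^J\|\le s,\qquad|\{j\in J:\phi_{z_j}(\bar w)>s\}|\le4pn\,\hat\pi(\bar w,s).$$
Put $Q=\pi(\bar w^J,2s)$ and $X=|\{j\in J:\phi_{z_j}(\bar w^J)>2s\}|$. When both inequalities hold, the Lipschitz property of $\phi_z$ gives $Q\ge\pi(\bar w,3s)$ and $X\le4pn\,\hat\pi(\bar w,s)$. Hence
$$\tfrac12\mathbb P(\mathcal B)\le\mathbb P(Q>\epsilon,\ X\le pnQ/4).$$

Given $J$ and $(z_j)_{j\notin J}$, the point $\bar w^J$ is fixed and $X$ is binomial with parameters $|J|$ and $Q$. A binomial variable $Y$ satisfies $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$. Applying this to $|J|$, and then to $X$ when $|J|\ge pn/2$, gives
$$\mathbb P(\mathcal B)\le2\big(e^{-pn/8}+e^{-pn\epsilon/16}\big)\le4e^{-pn\epsilon/16}.$$
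For $\epsilon>1$ the event $\mathcal B$ is empty. Thus, with probability at least $1-\delta'$,
$$s^2\pi(\bar w,3s)\le16s^2\hat\pi(\bar w,s)+\frac{32L\Gamma}{n}\log\frac4{\delta'}. \tag{7}$$

Apply (7) at $s_l=2^{-l}s_0$ for $0\le l\le\Lambda=\lceil\log_2n\rceil$, with $\delta'=\delta/(\Lambda+1)$. Every $\phi\in[0,s_0]$ satisfies
$$\phi^2\le9s_\Lambda^2+36\sum_ls_l^2\mathbf 1_{\phi>3s_l},\qquad\sum_ls_l^2\mathbf 1_{\phi>s_l}\le\tfrac43\phi^2.$$
Average the first inequality over $\mathcal D$ and the second over $S$. Combining them with (7) proves the lemma. ∎

### B.3 Using the line-search

The vector $(b_t)_{t<T}$ determines all the step-sizes, and at most $T^b$ such vectors have sum $b$. Apply Lemma 3 to each of them with failure probability $\frac\delta2(2T)^{-b}$. The total failure probability over all $b\ge0$ is at most $\delta$. The line-search run is one of these fixed-sequence runs, with $b=B$. This proves the first claim.

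For (2), take $\delta=1/n$. By the Chernoff and union bounds, $N\le6T/n+2\log_2n$ except with probability $1/n$. On the two exceptional events use $F(\bar w)\le LR^2/2$, and bound $\mathbb E\hat F(\bar w)$ by Lemma 1. ∎

## C Proof for Theorem 2

Since $F(\bar w)\le LR^2/2$, we may assume $T\le n\log n$. Let $U_t$ count the indices not drawn before iteration $t$. Given the earlier indices and their examples, $w_t$ is fixed and the undrawn examples have law $\mathcal D$. Therefore
$$\mathbb E\ell_t(w_t)\ge\frac1n\mathbb E[U_tF(w_t)].$$
Using $U_T\le U_t$, convexity, Lemma 1 and $T\ge n$, we obtain $\mathbb E[U_TF(\bar w)]\le CLR^2$.

Let $\mu=\mathbb EU_T=n(1-1/n)^T\ge ne^{-T/n-1}$. The indicators that sum to $U_T$ are negatively correlated, so $\operatorname{Var}U_T\le\mu$. Chebyshev's inequality gives $\mathbb P(U_T<\mu/2)\le4/\mu$. Splitting on this event yields $\mathbb EF(\bar w)\le CLR^2/\mu$. ∎

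## D Proof for Theorem 3

### D.1 Common preliminaries

Multiplying the losses by $\eta_{\max}$ reduces to the case $\eta_{\max}=1$ and $L=\kappa$. We take $w^*=0$. Replacing $f_z(w)$ by $s^2f_z(w/s)$ and $w_0$ by $sw_0$ preserves smoothness and every Armijo decision. It therefore suffices to bound $\mathbb EF(\bar w)/\|w_0\|^2$.

For an orthogonal projection $P$, the Armijo gap of $\frac h2\|Pw\|^2$ at step-size $\eta$ equals
$$\tfrac12h^2\eta\,\big(h\eta-2(1-c)\big)\|Pw\|^2. \tag{8}$$

Both constructions use the Kaczmarz iteration on two nearly parallel lines. For $0<\lambda\le1/4$, let $a_\pm=(\sqrt\lambda,\pm\sqrt{1-\lambda})$.

**Lemma 4.** *Let $v=(x,y)$ start at $(1,0)$, and write $r_\pm=\langle a_\pm,v\rangle$. Apply updates $v\leftarrow v-\omega r_\pm a_\pm$, with any signs and any $\omega\in[0,1]$. Then $0\le x\le1$ and $0\le r_\pm\le2\sqrt\lambda$ throughout. Each update decreases $x$ by an amount in $[0,2\lambda]$. It leaves the residual of the opposite sign at least $\omega\sqrt\lambda\,x$, where $x$ is the value before the update.*

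*Proof.* An update with sign $+$ maps
$$(r_+,r_-,x)\mapsto\big((1-\omega)r_+,\ r_-+\omega(1-2\lambda)r_+,\ x-\omega\sqrt\lambda\,r_+\big),$$
and the other sign is symmetric. The residuals stay non-negative, so $x$ does not increase. The remaining claims follow from $r_++r_-=2\sqrt\lambda\,x$ and $1-2\lambda\ge1/2$. ∎

### D.2 The problem

Set
$$h=2(1-c),\quad\lambda=\frac n{4T},\quad\tau=\lfloor(1-\theta)T\rfloor,\quad\sigma=\frac{(1-\beta)h\theta^2}{1280},\quad m=k\lceil\sigma^{-3}\rceil.$$
Note that $h<\min\{1,L\}$. For large enough $C$, the hypothesis $1\le k\le\theta^{10}M/C$ implies
$$3m\le n,\qquad ke^{-\tau/n}\le\sigma/2,\qquad12m\log(1/\beta)\le\sigma^2\log\gamma. \tag{9}$$

The variable $w$ consists of a memory $u=(u_0,\dots,u_k)$ and blocks $v_j=(x_j,y_j)$ for $j\in[m]$. Initially $u$ is the all-ones vector and each $v_j=(1,0)$. Thus $\|w_0\|^2\le3m$ and $d\le n+1$.

For each $A'\subseteq[k]$, draw an independent uniform vector $\xi^{A'}\in\{\pm1\}^m$. We prove the bound on the loss on average over these vectors, so it holds for some fixed choice. For $i\in[k]$, define the convex set
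$$K_i=\{x\in\mathbb R^m:\ \langle\xi^{A'},x\rangle\le\sigma m\ \text{ whenever }i\notin A'\}.$$

There are $k$ *markers* and $2m$ *writers*, each with probability $1/n$. A *blank* example takes the remaining probability. Their losses are
$$\begin{aligned}
\text{blank:}\quad&\tfrac h2\|u\|^2,\\
\text{marker }i:\quad&\tfrac h2(\|u\|^2-u_i^2)+\tfrac h2\operatorname{dist}(x,K_i)^2,\\
\text{writer }(j,\pm):\quad&\tfrac h2\|u\|^2+\tfrac h2\langle a_\pm,v_j\rangle^2+\zeta\psi_j(u).
\end{aligned}$$
We choose $\psi_j$ and $\zeta>0$ below.

Blank and marker losses are non-negative, convex, $h$-smooth and zero at the origin. Because they are $h$-smooth, they never cause a backtrack. Each writer draw causes at most $C$ backtracks, so $\mathbb EB\le CmT/n$ for every choice of the sign vectors. This is the claimed bound on $B$.

### D.3 Controlling the line-search

Let $A$ be the set of markers in $S$. Define the *ideal run* as follows. It uses the algorithm's draws and reset rule, but omits the distance terms and $\psi_j$ from the gradients. It backtracks once if
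$$t\ge\tau,\qquad\tilde\eta_t=1,\qquad\text{and a writer }(j,\pm)\text{ with }\xi_j^A=+1\text{ is drawn}.$$
Otherwise it does not backtrack. Its step-sizes lie in $[\beta,1]$.

Each ideal iteration multiplies all memory coordinates by $1-h\eta_t\in(0,1)$, except that marker $i$ leaves $u_i$ unchanged. So $u_0\le(1-h)^\tau$ exactly when $t\ge\tau$. Also, $A(u)=\{i:u_i>u_0\}$ is the set of markers drawn so far. Define
$$\chi_j(u)=\begin{cases}+1&\text{if }u_0\le(1-h)^\tau\text{ and }\xi_j^{A(u)}=+1,\\-1&\text{otherwise.}\end{cases}$$

Let $\mathcal U$ be the finite set of memory states in all ideal runs of length $T$, over all datasets and draws. Every such state has $u_0>0$. Assign values to $\psi_j$ on $\mathcal U\cup(1-h)\mathcal U$, in order of increasing $u_0$, so that
$$\psi_j((1-h)u)-\psi_j(u)=\chi_j(u)\qquad\text{for all }u\in\mathcal U.$$
Using disjoint bump functions, extend $\psi_j$ to a smooth, compactly supported function that is constant near each of these points and zero near the origin.

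Take $\zeta$ small enough that $\zeta\|\nabla^2\psi_j\|\le\min\{h,L-h\}$ everywhere. The writer losses are then convex and $L$-smooth. Their values and gradients vanish at the origin, so they are non-negative.

At a state $u\in\mathcal U$, we have $\nabla\psi_j(u)=0$. By (8), a writer's Armijo gap at $\eta=1$ is exactly $\zeta\chi_j(u)$. At $\eta<1$, it is at most
$$-\tfrac12h^3\eta(1-\eta)u_0^2+2\zeta\|\psi_j\|_\infty.$$
Only finitely many pairs $(u,\eta)$ occur in ideal runs. We decrease $\zeta$ until this bound is negative for all such pairs with $\eta<1$.

Write $x^{(t)}$ for the vector $x$ at time $t$ in the ideal run. Let $G$ be the event that

1. every marker in $A$ is drawn before time $\tau$, and
2. $\langle\xi^{A'},x^{(t)}\rangle\le\sigma m$ for all $A'\ne A$ and all $t<T$.

The first condition gives $A(u)=A$ from time $\tau$ onward. The second gives $x^{(t)}\in K_i$ for all $i\in A$, so the distance terms of the training markers have zero gradient. By induction on $t$, the algorithm coincides with the ideal run on $G$.

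### D.4 The probability of $G$

Fix a marker $i$. Let $\mathbb P_i$ and $\mathbb E_i$ denote probability and expectation given $i\notin A$, an event of probability at least $1/4$. Under this conditioning the examples remain independent, and each writer or other marker has probability $1/(n-1)$.

The expected number of training indices that hold a marker and are undrawn at time $\tau$ is at most $ke^{-\tau/n}$. By (9), the first condition fails with probability at most $\sigma/2$.

Next, condition on $S$, the draws and $\xi^A$. This fixes the ideal run and leaves the other sign vectors uniform. By Lemma 4, $x^{(t)}\in[0,1]^m$ is coordinatewise non-increasing. The $\ell_1$ distance between two iterates is therefore the difference of their coordinate sums. Hence there are at most $3/\sigma$ iterates such that every $x^{(t)}$ is within $\ell_1$ distance $\sigma m/2$ of one of them.

By Hoeffding's inequality and a union bound, the second condition fails with probability at most
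$$2^k\cdot\frac3\sigma\,e^{-\sigma^2m/8}\le\frac\sigma2.$$
Here we used $m\ge k\sigma^{-3}$ and $\sigma\le1/1280$. Thus $\mathbb P_i(G^c)\le\sigma$.

### D.5 The effect of the backtracks

Let primes denote the ideal run with $\gamma=\infty$ and the same draws. Let $n_{j,\pm}$ count the copies of writer $(j,\pm)$ in $S$, and set
$$H_j=\frac hn\big(n_{j,+}a_+a_+^\top+n_{j,-}a_-a_-^\top\big),\qquad0\preceq H_j\preceq I.$$
Given $S$ and the sign vectors, block $j$ is multiplied by independent random matrices. Their mean is $I-\beta H_j$ when $t\ge\tau$ and $\xi_j^A=+1$, and $I-H_j$ otherwise.

Let $e_1=(1,0)$. Averaging over $\xi_j^A$ gives, for $t\ge\tau$,
$$\mathbb E\big[\xi_j^Ax_j'^{(t)}\mid S\big]=\tfrac12e_1^\top\big[(I-\beta H_j)^{t-\tau}-(I-H_j)^{t-\tau}\big](I-H_j)^\tau e_1\ge0. \tag{10}$$
The inequality follows by diagonalizing $H_j$. For $t<\tau$, the expectation is zero.

If $n_{j,+}=n_{j,-}=1$, then $e_1$ is an eigenvector of $H_j$ with eigenvalue $\nu=h/(2T)$. Since $(1-\nu)^T\ge1/2$, the mean value theorem shows that (10) is at least $(1-\beta)h(t-\tau)/(8T)$. As $T-\tau\ge\theta T\ge2$, the average over $t<T$ is at least
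$$(1-\beta)h\theta^2/32=40\sigma.$$
For $n\ge C$, this configuration has probability $\frac n{n-1}(1-\frac2{n-1})^{n-2}\ge1/10$. Summing over blocks,
$$\mathbb E_i\langle\xi^A,\bar x'\rangle\ge4\sigma m. \tag{11}$$

We now compare with finite $\gamma$. Let $\mathcal T$ be the set of times when a writer is drawn and the ideal run has $\tilde\eta_t<1$. At all other writer draws, the two runs use the same step-size.

A time in $\mathcal T$ must follow another writer draw by fewer than $\rho=n\log(1/\beta)/\log\gamma$ iterations. The number $W$ of writers in $S$ is binomial with mean at most $3m$, so $\mathbb E_iW^2\le12m^2$. Hence
$$\mathbb E_i|\mathcal T|\le12T\rho m^2/n^2.$$

A writer update changes only one residual direction of one block. If the two runs have residuals $r,r'$ and step-sizes $\eta,\eta'$, the squared distance between their blocks changes by
$$\big((1-h\eta)r-(1-h\eta')r'\big)^2-(r-r')^2.$$
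This is non-positive when $\eta=\eta'$, and is always at most $4\lambda$ by Lemma 4. By (9),
$$\mathbb E_i\|\bar x-\bar x'\|^2\le4\lambda\,\mathbb E_i|\mathcal T|\le\frac{12m^2\log(1/\beta)}{\log\gamma}\le\sigma^2m.$$
Together with (11) and Cauchy–Schwarz, this gives $\mathbb E_i\langle\xi^A,\bar x\rangle\ge3\sigma m$.

### D.6 The test loss

Since $|\langle\xi^A,\bar x\rangle|\le m$ and $\mathbb P_i(G^c)\le\sigma$, we have $\mathbb E_i[\mathbf 1_G\langle\xi^A,\bar x\rangle]\ge2\sigma m$. When $i\notin A$, the definition of $K_i$ gives
$$\operatorname{dist}(\bar x,K_i)\ge\frac{\langle\xi^A,\bar x\rangle-\sigma m}{\sqrt m}.$$
Thus $\mathbb E_i[\mathbf 1_G\operatorname{dist}(\bar x,K_i)]\ge\sigma\sqrt m$. Applying Jensen's inequality and summing over markers,
$$\mathbb EF(\bar w)\ge\frac kn\cdot\frac14\cdot\frac h2\,\sigma^2m\ge\frac{h\sigma^2k}{24n}\|w_0\|^2.$$
This is the claimed bound on the loss. For the bound on $\mathcal E$, take the largest admissible $k$. If there is none, then $\theta^{14}M\le C$ and (3) suffices. ∎

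## E Proof for Theorem 4

We use the normalization of Appendix D.1. Set
$$t_l=\lfloor(1-\theta+l\theta/4)T\rfloor\quad(0\le l\le3),\qquad D=t_1/4,\qquad k=\big\lfloor\tfrac14\min\{n,e^{t_0/n}\}\big\rfloor.$$
By (3), we may assume $k\ge1$ and $\theta\ge n^{-1/3}$. Since $L>2$, there is $\alpha>1$ with $\alpha+1/\alpha=L$. In this appendix, let
$$h=1-c,\qquad\lambda=\frac1{4T},\qquad\epsilon^2=\frac{h^5\lambda}{8(1+\alpha^2)}.$$

### E.1 The problem

There are two *drivers*, $+$ and $-$, each with probability $1/4$. There are $k$ markers, each with probability $1/n$. The remaining probability goes to the zero loss.

Consider words $s$ of length at most $T$ whose letters are drivers and markers. Let $d(s)$ count the drivers in $s$. For a word of length less than $T$, call a letter *allowed after $s$* in the following cases:

- it is $+$ and $d(s)$ is even;
- it is $-$ and $d(s)$ is odd;
- it is a marker absent from $s$, and $d(s)<D$.

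The variables are a block $v=(x,y)$, a vector $u\in\mathbb R^k$, and one coordinate $q_s$ per word. Initially $v=(1,0)$, each $u_i=\sqrt\lambda$, and $q=\epsilon e_\emptyset$. Thus $\|w_0\|^2\le2$.

Define
$$P_z(q)=\frac1{2\alpha}\sum_{s:\ z\text{ allowed after }s}\max\{0,\alpha q_s-q_{sz}\}^2.$$
If $z$ is allowed after $s$, it is not allowed after $sz$. The pairs $\{s,sz\}$ in this sum are therefore disjoint, and $P_z$ is convex and $(\alpha+1/\alpha)$-smooth. The losses are
$$f_\pm=\tfrac h2\langle a_\pm,v\rangle^2+P_\pm(q),\qquad f_i=\tfrac h2u_i^2+P_i(q)+\tfrac12\sum_{s:\ i\notin s,\ d(s)\ge D}q_s^2.$$
Within each loss, the terms involve disjoint coordinates. So the assumptions of Section 2 hold.

### E.2 Every trial step is accepted

The ideal run uses step-size $1$ and omits the last term of $f_i$. Start from the empty word, and append each drawn letter if it is allowed. Let $s_t$ be the word after $t$ draws. We claim that
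$$q^{(t)}=\epsilon e_{s_t}-(\alpha-1)\epsilon\sum_{s\text{ a proper prefix of }s_t}e_s. \tag{12}$$

At this point, $\alpha q_s-q_{sz}$ is negative if $s$ is a proper prefix of $s_t$, and zero if $s$ is not a prefix. So $P_z$ and its gradient vanish unless $z$ is allowed after $s_t$. If it is allowed, then
$$\nabla P_z=\epsilon(\alpha e_{s_t}-e_{s_tz}).$$
A unit step gives (12) for the word $s_tz$, where $P_z=0$. This proves the claim by induction.

The contribution of $P_z$ to the Armijo gap is zero for a letter that is not allowed. For an allowed letter, it is at most $(1+\alpha^2)\epsilon^2$. By (8), the first term of the loss contributes $-h^3r^2/2$, where $r=u_i$ or $r=\langle a_\pm,v\rangle$. It suffices to show that $r\ge h\sqrt\lambda/2$ for every allowed letter.

An allowed marker is being drawn for the first time, so $r=\sqrt\lambda$. The same value holds for the first driver drawn. Any later allowed driver has the opposite sign to the previous driver drawn. Lemma 4 gives $x\ge1-2\lambda T=1/2$, and hence $r\ge h\sqrt\lambda/2$. Thus the unit step always satisfies (1) in the ideal run.

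### E.3 The test loss

Condition on a fixed marker $i$ being absent from $S$. Given $S$ and the past, $d(s_t)$ increases with probability equal to the empirical frequency of the allowed driver. Each of the two driver frequencies has expected distance at most $1/\sqrt n$ from $1/4$. The martingale part of $d(s_t)$ has variance at most $T$. Therefore
$$\mathbb E_i|d(s_t)-t/4|\le3T/\sqrt n.$$

For $n\ge C$, Markov's inequality shows that, with probability at least $3/4$,
$$|d(s_{t_l})-t_l/4|\le\theta T/64\qquad\text{for }l=0,2,3.$$
These inequalities imply
$$d(s_{t_0})<D\le d(s_{t_2}),\qquad d(s_{t_3})-d(s_{t_2})\ge\theta T/64.$$
As in Appendix D.4, all training markers are drawn before $t_0$ except with probability $ke^{-t_0/n}\le1/4$.

Both events hold with probability at least $1/2$. In that case, every prefix with $d(s)\ge D$ contains every training marker. The omitted terms and their gradients then vanish throughout the run. The algorithm follows the ideal run for every $\gamma$, and so does the largest-step rule.

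Let $\Sigma$ be the set of proper prefixes of $s_{t_3}$ with $d(s)\ge D$. Then $|\Sigma|\ge\theta T/64$, and no word in $\Sigma$ contains $i$. By (12), $-\sum_{s\in\Sigma}q_s^{(t)}$ is always at least $-\epsilon$. For $t\ge t_3$ it equals $(\alpha-1)\epsilon|\Sigma|$. Since $\theta^2T\ge n^{2/3}$ and $n\ge C$,
$$-\sum_{s\in\Sigma}\bar q_s\ge\frac\theta4(\alpha-1)\epsilon|\Sigma|-\epsilon\ge\frac\theta8(\alpha-1)\epsilon|\Sigma|.$$
By Cauchy–Schwarz,
$$f_i(\bar w)\ge\frac12\sum_{s\in\Sigma}\bar q_s^2\ge\frac{\theta^2(\alpha-1)^2\epsilon^2|\Sigma|}{128}\ge\frac{\theta^3}{C}.$$
Each marker is absent from $S$ with probability at least $1/4$ and has test probability $1/n$. Summing over markers gives $\mathbb EF(\bar w)\ge\theta^3k/(Cn)$, which proves the theorem. ∎
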